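# A Short Convergence Proof for the Subgradient Method with Consensus Iterations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the convergence theorems of Johansson, Keviczky, Johansson and Johansson for a distributed projected subgradient method with constant stepsize. The objective is a sum of convex functions with bounded subgradients on a closed convex set, and the consensus matrix is symmetric with a spectral gap. No separate bound on the agents' disagreement is needed. Averaging lowers a sum of squared distances by an amount quadratic in the disagreement, while the error caused by the disagreement is linear, so it suffices to complete a square. The argument covers the unconstrained and constrained cases together, removes the original conditions on initialization and approximate subgradients, and gives a smaller error bound. An example shows that the leading network term in this bound is sharp as the consensus step becomes exact.**

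## I. INTRODUCTION

Many tasks in networked systems require agents to minimize a sum of convex functions, with each agent knowing one term and communicating only with its neighbors. Johansson, Keviczky, Johansson and Johansson [1] proposed a method in which every agent takes a subgradient step, joins a fixed number of consensus iterations, and projects onto the feasible set. Their main result [1, Theorem 2] and its unconstrained counterpart [1, Theorem 1] bound the limit inferior of the objective value at each agent.

The proof in [1] has two stages. An induction first keeps the agents close to their average. An auxiliary sequence is then shown to follow an approximate subgradient method, whose convergence is quoted from elsewhere. With constraints, this second stage needs an additional assumption on the objective.

For closely related algorithms, the second stage has a more direct form, based on the sum of the agents' squared distances to a feasible point [2], [3]. These are the simplest earlier arguments that we know, and they retain the first stage: a recursion for the disagreement is derived, solved, and inserted into the distance inequality. See [3, Lemmas 4.1 and 4.2] and, for recent treatments, [4, Section 2.3.3] and [5, Lemmas 3.1 and 3.4].

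We show that the theorems of [1] need no such first stage. With bounded subgradients and the consensus matrices of [1], every agent satisfies a one-step inequality of the same form as in the centralized subgradient method. Summing it proves both theorems.

Section II fixes the assumptions and recalls the elementary facts that we use. Section III describes the algorithm and proves the one-step inequality, and Section IV deduces the theorems. Section V, which the proof does not depend on, examines sharpness. Section VI concludes.

## II. PROBLEM FORMULATION

The problem is

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=\sum_{j=1}^N f^j(x), \tag{1}
$$

with convex functions $f^j:\mathbb R^M\to\mathbb R$ and a nonempty closed convex set $\mathcal X\subseteq\mathbb R^M$. The value $f^\star=\inf_{x\in\mathcal X}f(x)$ need not be attained and may be $-\infty$.

### A. Preliminaries

Vector norms are Euclidean. The subdifferential $\partial f^j(x)$ consists of the vectors $g$ with $f^j(y)\ge f^j(x)+g^\intercal(y-x)$ for all $y$. It is nonempty because $f^j$ is finite and convex. The projection $\mathcal P_{\mathcal X}$ onto $\mathcal X$ is nonexpansive and fixes the points of $\mathcal X$.

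*Assumption 1 (Bounded Subgradients):* For some constant $C$, we have $\|g\|\le C$ whenever $g\in\partial f^j(x)$, $x\in\mathcal X$ and $1\le j\le N$.

Taking a subgradient at $x'$ shows that

$$
f^j(x)\ge f^j(x')-C\|x-x'\|,\qquad x,x'\in\mathcal X. \tag{2}
$$

For a tuple $z=(z^1,\dots,z^N)$ of vectors, define its mean $\bar z=\frac1N\sum_j z^j$ and its *disagreement* $D(z)=\big(\sum_j\|z^j-\bar z\|^2\big)^{1/2}$. Expanding the squares gives, for every $y$,

$$
\sum_j\|z^j-y\|^2=N\|\bar z-y\|^2+D(z)^2. \tag{3}
$$

Setting $y=z^l$ and summing over $l$ gives

$$
\sum_{j<l}\|z^j-z^l\|^2=N\,D(z)^2. \tag{4}
$$

### B. Subgradient Methods

The classical analysis of subgradient methods, see for example [6], rests on the following estimate. For $x,y\in\mathcal X$, $g\in\partial f^j(x)$ and $\alpha>0$,

$$
\begin{aligned}
\|x-\alpha g-y\|^2&=\|x-y\|^2-2\alpha g^\intercal(x-y)+\alpha^2\|g\|^2\\
&\le\|x-y\|^2-2\alpha\big(f^j(x)-f^j(y)\big)+\alpha^2C^2.
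\end{aligned} \tag{5}
$$

In a network, each agent applies (5) at a different point $x$, so the function values do not add up to a value of $f$. This is the difficulty that the analysis must resolve.

### C. Consensus Algorithms

A consensus iteration replaces each $z^i$ by $\sum_j[W]_{ij}z^j$. The off-diagonal entries of $W\in\mathbb R^{N\times N}$ vanish outside the edges of the communication graph. As in [1], negative entries are allowed. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^\intercal/N$.

*Assumption 2 (Consensus Matrix):* The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and the spectral radius of $W-J$ is at most $\gamma$, where $0<\gamma<1$.

Fix a number $\varphi\ge1$ of consensus iterations and put $q=\gamma^\varphi$. The symmetric matrix $W^\varphi$ fixes $\mathbf 1$ and acts on $\mathbf 1^\perp$ with norm at most $q$. Applying this to each of the $M$ coordinates gives the standard contraction property [7]: if $v^i=\sum_j[W^\varphi]_{ij}u^j$ for all $i$, then

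$$
\bar v=\bar u,\qquad D(v)\le q\,D(u). \tag{6}
$$

## III. SUBGRADIENT ALGORITHM WITH CONSENSUS ITERATIONS

Given a stepsize $\alpha>0$ and arbitrary starting points $x_0^i\in\mathbb R^M$, the algorithm of [1] computes

$$
u_k^i=x_k^i-\alpha g_k^i,\qquad
v_k^i=\sum_{j=1}^N[W^\varphi]_{ij}u_k^j,\qquad
x_{k+1}^i=\mathcal P_{\mathcal X}[v_k^i], \tag{7}
$$

where $g_k^i$ is any element of $\partial f^i(x_k^i)$.

We measure the distance to a point $y\in\mathcal X$ just before the consensus iterations. Define

$$
E_k=\sum_{j=1}^N\|u_k^j-y\|^2,\qquad
\delta=\frac{\alpha NC^2}{2}\left(1+\frac{(N-1)q^2}{1-q^2}\right). \tag{8}
$$

The analysis needs only one lemma.

*Lemma 1:* Under Assumptions 1 and 2, the iterates (7) satisfy, for every $y\in\mathcal X$, every agent $i$ and every $k\ge0$,

$$
E_{k+1}\le E_k-2\alpha\big(f(x_{k+1}^i)-f(y)-\delta\big). \tag{9}
$$

*Proof:* Write $v^j=v_k^j$, $x^j=x_{k+1}^j\in\mathcal X$ and $d=D(u_k)$. Nonexpansiveness gives $\|x^j-y\|\le\|v^j-y\|$ and $\|x^j-x^i\|\le\|v^j-v^i\|$. Apply (5) at $x^j$, and use (2) to pass from $f^j(x^j)$ to $f^j(x^i)$:

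$$
\|u_{k+1}^j-y\|^2\le\|v^j-y\|^2-2\alpha\big(f^j(x^i)-f^j(y)\big)+\alpha^2C^2+2\alpha C\|v^j-v^i\|. \tag{10}
$$

We sum this over $j$. For the first term on the right, (3) and (6) give

$$
\sum_j\|v^j-y\|^2\le N\|\bar u_k-y\|^2+q^2d^2=E_k-(1-q^2)d^2. \tag{11}
$$

For the last term, the Cauchy–Schwarz inequality, (4) and (6) give

$$
\sum_{j\ne i}\|v^j-v^i\|\le\Big((N-1)\sum_{j<l}\|v^j-v^l\|^2\Big)^{1/2}\le\sqrt{N(N-1)}\,qd .
$$

Hence, with $a=\alpha Cq\sqrt{N(N-1)}$,

$$
E_{k+1}\le E_k-2\alpha\big(f(x^i)-f(y)\big)+\alpha^2NC^2+\big[2ad-(1-q^2)d^2\big].
$$

Completing the square shows that the bracket is at most $a^2/(1-q^2)$, whatever the value of $d$. Since $\alpha^2NC^2+a^2/(1-q^2)=2\alpha\delta$, this proves (9). ∎

*Remark 1:* The sum of squared distances and estimates like (10) come from [2], [3]. The departure is in (11). At the corresponding point, the proofs in [3]–[5] use only that averaging does not increase the sum. They must then bound the disagreement separately, by following it through the subgradient step and the projection and summing the effects of all earlier iterations. Keeping the term $-(1-q^2)d^2$ replaces that work with one completed square.

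*Remark 2:* Offsetting a Lipschitz error by the quadratic progress of a feasibility step is a known device in random constraint projection methods [8], [9]. Here agreement is the constraint and averaging is the feasibility step. The decrease produced by averaging has also been used in the analysis of other distributed methods, for example in [10], [11]. Our contribution is to use these ideas to obtain (9), in which the disagreement no longer appears.

## IV. CONVERGENCE ANALYSIS

We prove one theorem for a general feasible set and then read off the two results of [1]. Both of those results assume that, for some $\beta>0$,

$$
\varphi\ge\frac{\log\beta-\log\big(4NM(\beta+\alpha C)\big)}{\log\gamma}. \tag{12}
$$

When $f^\star=-\infty$, each bound below means that the limit inferior equals $-\infty$.

*Theorem 1:* Let Assumptions 1 and 2 hold. For any $\alpha>0$, any $\varphi\ge1$ and any starting points, the iterates (7) satisfy

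$$
\liminf_{k\to\infty}f(x_k^i)\le f^\star+\delta,\qquad i=1,\dots,N. \tag{13}
$$

If (12) also holds, then

$$
\liminf_{k\to\infty}f(x_k^i)\le f^\star+\frac{\alpha NC^2}{2}+\frac{C\beta}{30},\qquad i=1,\dots,N. \tag{14}
$$

*Proof:* Fix $y\in\mathcal X$. Summing (9) over $k=0,\dots,K-1$ and using $E_K\ge0$ gives

$$
\frac1K\sum_{k=1}^Kf(x_k^i)\le f(y)+\delta+\frac{E_0}{2\alpha K}. \tag{15}
$$

The limit inferior of a sequence is at most that of its running averages, so $\liminf_k f(x_k^i)\le f(y)+\delta$. Taking the infimum over $y\in\mathcal X$ proves (13), whether or not $f^\star$ is finite.

Since $\log\gamma<0$, condition (12) says that $4NMq(\beta+\alpha C)\le\beta$. Thus $Nq\le1/4$ and $Nq\alpha C\le\beta/4$, and in particular $1-q^2\ge15/16$. Therefore

$$
\delta-\frac{\alpha NC^2}{2}\le\frac{C\,(Nq)(Nq\alpha C)}{2(1-q^2)}\le\frac{C\beta}{30},
$$

which proves (14). ∎

### A. Unconstrained Case

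Theorem 1 of [1] requires Assumptions 1 and 2, condition (12), $\mathcal X=\mathbb R^M$, and $\|x_0^i-\bar x_0\|\le\beta$ for all $i$. It concludes that, for every $i$,

$$
\liminf_{k\to\infty}f(x_k^i)\le f^\star+\frac{\alpha NC^2}{2}+3NC\beta .
$$

This follows from (14), and the condition on the starting points is not needed.

### B. Constrained Case

Theorem 2 of [1] requires Assumptions 1 and 2, condition (12), and the following further conditions, for some $\zeta,\tau>0$:

1. For all $j$, $x\in\mathcal X$, $g\in\partial f^j(x)$ and $\|\nu\|\le\tau$, the vector $g+\nu$ is a $\zeta$-subgradient of $f^j$ at $x$. That is, $f^j(y)\ge f^j(x)+(g+\nu)^\intercal(y-x)-\zeta$ for all $y$.
2. $\|v_0^i-\bar v_0\|\le\beta$ for all $i$.
3. $\beta\le\alpha\tau$.

It concludes that, for every $i$,

$$
\liminf_{k\to\infty}f(x_k^i)\le f^\star+\frac{\alpha N(C+\tau)^2}{2}+N\big(\beta(9C+3\tau)+\zeta\big).
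$$

This also follows from (14), because $C^2\le(C+\tau)^2$ and $C\beta/30\le9NC\beta$. None of the three further conditions is needed.

*Remark 3:* The matrix $W^\varphi$ enters the proof only through (6). Hence (9), (13) and (15) remain true if it is replaced at step $k$ by any matrix $A_k$, symmetric or not, whose rows and columns sum to one and which satisfies $\|A_k-J\|_2\le q<1$.

## V. EXAMPLE

The following example shows that, for each $N\ge2$, the factor $N-1$ in (8) cannot be replaced by a smaller constant. The iterates can be computed exactly.

Take $\mathcal X=\mathbb R^3$, $\alpha=C=\varphi=1$, and $W=qI+(1-q)J$ on the complete graph, so that $\gamma=q$. Let $R$ be the orthogonal map $(\xi_1,\xi_2,\xi_3)\mapsto(-\xi_2,\xi_1,-\xi_3)$. It satisfies $R^4=I$ and $I+R+R^2+R^3=0$.

Fix $s\in(0,1)$ and the orthonormal vectors $e=(s,0,\sqrt{1-s^2})$ and $w=(0,-1,0)$. Define

$$
h^1=e\cos(Nq)+w\sin(Nq),\qquad h^2=\dots=h^N=e,\qquad
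f^j(x)=\max_{0\le m\le3}(R^mh^j)^\intercal x .
$$

Assumptions 1 and 2 hold, and $f^j(Rx)=f^j(x)\ge0=f^j(0)$. In particular, $f^\star=0$. Start the algorithm at

$$
x_0^j=(I-R)^{-1}\bar h+q(qI-R)^{-1}(h^j-\bar h).
$$

As $q\to0$, each $x_0^j$ tends to $\frac12(s,s,\sqrt{1-s^2})$, and the four terms defining $f^j(x_0^j)$ tend to

$$
\tfrac12,\qquad s^2-\tfrac12,\qquad \tfrac12-s^2,\qquad -\tfrac12 .
$$

For small $q$ the maximum is therefore attained only at $m=0$. By the invariance under $R$, we get $\partial f^j(R^kx_0^j)=\{R^kh^j\}$ for all $k$.

The matrix $W$ preserves the mean and multiplies deviations from it by $q$. Use the identity $t(tI-R)^{-1}-I=R(tI-R)^{-1}$, with $t=1$ for the mean and $t=q$ for the deviations. It shows that (7) gives $x_1^j=Rx_0^j$, and by induction $x_k^j=R^kx_0^j$.

The vector $p=(I-R)^{-1}\bar h$ satisfies $\|p-\bar h\|=\|Rp\|=\|p\|$, so $\bar h^\intercal p=\|\bar h\|^2/2$. Hence, for every $k$,

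$$
f(x_k^1)=f(x_0^1)\ge N\bar h^\intercal x_0^1=\frac N2\|\bar h\|^2+Nq\,\bar h^\intercal(qI-R)^{-1}(h^1-\bar h).
$$

For fixed $N$ and $s$, as $q\to0$,

$$
\begin{aligned}
\|\bar h\|^2&=1-(N-1)q^2+O(q^4), & \bar h&=e+O(q),\\
h^1-\bar h&=(N-1)q\,w+O(q^2), & (qI-R)^{-1}&=-R^\intercal+O(q).
\end{aligned}
$$

Since $-(Re)^\intercal w=s$, we obtain

$$
\liminf_{k\to\infty}f(x_k^1)-f^\star\ge\frac N2+\Big(s-\frac12\Big)N(N-1)q^2+O(q^3).
$$

The upper bound in (13) is $\delta=\frac N2+\frac12N(N-1)q^2+O(q^4)$. The constant terms agree, and the coefficients of $q^2$ become arbitrarily close as $s\to1$.

## VI. CONCLUSIONS AND FUTURE WORK

Both convergence theorems of [1] follow from a single one-step inequality, which needs only Assumptions 1 and 2. The proof uses no recursion for the disagreement, no approximate subgradients and no external convergence theorem. It also gives the finite-time estimate (15) for every agent and for any number $\varphi\ge1$ of consensus iterations.

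Two questions are not addressed here. The example establishes sharpness only as $q\to0$ with $N$ fixed, and we do not claim that the dependence on $N$ is optimal for slowly mixing networks. The proof also uses a strict contraction at every step. It would be useful to have an equally short argument for graphs that are connected only over windows of time, as in [2], [3].
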